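\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\def\E{\mathrm{E}}
\def\R{\mathbb{R}}
\def\KL{\mathrm{KL}}
\def\gap{\operatorname{gap}}
\def\one{\mathbf{1}}

\title{Sharper Fine-Tuning Bounds by Learning to Select\\ Pre-Training Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reusing pre-training data can improve fine-tuning when target examples are scarce. Liu et al.\ explained this by an excess risk bound under the Polyak--{\L}ojasiewicz condition, governed by the gradient gap $\delta$ between the target task and the reused data. However, their bound and its refinements take the reused data as given. In this work, we replace $\delta$ by the gap $\delta_*$ of the best selection, which the learner does not know. With $n$ target examples and $M$ candidate selections, the expected excess risk is at most $\delta_*^2/\mu+O(\sigma^2\sqrt{\log M}/(\mu n))$. The bound contains neither the dimension nor the condition number, and it needs only bounded variance of the target gradients. Its dependence on $M$ is the square root of the usual cost of hold-out validation. The same theorem covers reweightings of individual pre-training examples. We also construct problems on which every one-pass gradient method has excess risk $\Omega(\sigma^2/\mu)$, however it uses the pre-training data, while the proposed method achieves $O(\sigma^2\sqrt{\log n}/(\mu\sqrt n))$.
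\end{abstract}

\section{Introduction}
A task with few labels is usually solved by adapting a model trained on a much larger data set. That data set often remains available, and part of it may resemble the target task. Liu et al.~\cite{liu} proposed to mix gradients of selected pre-training data into fine-tuning. Suppose that the target risk $F$ is $L$-smooth and satisfies the Polyak--{\L}ojasiewicz (PL) condition with constant $\mu$, and let $\kappa=L/\mu$. Their main theorem bounds the expected excess risk by
\begin{align}\label{eq:old}
\frac{4\alpha\kappa\sigma^2}{\mu n}\log\Big(\frac{n\Delta^2}{2\alpha\kappa\sigma^2}\Big)+\frac{2(1-\alpha)\delta^2}{\mu}.
\end{align}
Here $n$ is the number of target examples, $\sigma^2$ is the gradient variance, and $\alpha$ is the weight of the target gradient. The quantities $\Delta$ and $\delta$ are the gradient gaps of the full and the selected pre-training data.

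Two features of this bound motivate our work. First, little can be gained by tuning $\alpha$. Sharper analyses of gradient mixing~\cite{chayti,scaman} lead to the order
\begin{align}\label{eq:known}
\frac1\mu\min\Big\{\delta^2,\ \frac{\kappa\sigma^2}{n}\Big\},
\end{align}
which is the better of using either data set alone. Second, the benefit therefore rests on finding data with small $\delta$. Since $\delta$ depends on the unknown target risk, this is a statistical problem, and its cost appears in neither bound. The standard solution is to train a model for each of $M$ candidate selections and validate it on the target sample. Its cost is of order $\sigma^2\log M/(\mu n)$. For $100$ of the $1000$ ImageNet classes, as in~\cite{liu}, $\log M$ exceeds $300$.

Can a learner compete with the best selection at a lower cost than validation? We show that it can. Our method keeps weights on the pre-training data, trains a model on the weighted data, and uses the target gradient at that model to correct the weights. The same target examples are used in every round. Noise added to their gradient prevents overfitting, and the cost of selection falls from $\log M$ to $\sqrt{\log M}$. Our contributions are the following.
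\begin{itemize}
\item We prove the excess risk bound $\delta_*^2/\mu+O(\sigma^2\sqrt{\log M}/(\mu n))$. More generally, we compete with all reweightings in a Kullback--Leibler ball. Neither smoothness nor a bound on $\Delta$ is needed.
\item Without class labels or a candidate list, we compete with every subset that holds a fraction $p$ of the pre-training examples and has gradient variance at most $\sigma^2$. The cost is $O(\sigma^2\log^{1/3}(e/p)/(\mu n^{2/3}))$. For smooth losses, polynomially many gradient evaluations suffice.
\item We prove that the improvement is out of reach for one-pass gradient methods, which include those behind \eqref{eq:old} and \eqref{eq:known}, and for selection by validation loss.
\end{itemize}

\section{Related Work}
Fine-tuning with reused data is a form of SGD with biased gradients~\cite{ajalloeian}. Chayti et al.~\cite{chayti} analyze weighted gradient averaging under the PL condition and obtain quadratic dependence on the mixing weights. Even et al.~\cite{even} prove optimality results for convex problems when the distances between tasks are known. Scaman et al.~\cite{scaman} bound the minimax excess risk for strongly convex and PL objectives, including a bound optimized over source weights when the distances to the target are given. With target data alone, Masiha et al.~\cite{masiha} show that the term $\kappa\sigma^2/(\mu n)$ is unavoidable in the stochastic oracle model. Our setting differs in two ways: the useful data must be identified from the target sample, and this sample may be read many times.

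Several works learn the source weights. The closest in aim is that of Mansour et al.~\cite{mansour}, who compete with the best mixture of $K$ sources at a cost of order $\sqrt{K/n}$, up to logarithms, for bounded losses without the PL condition. Deng and Kpotufe~\cite{deng} adapt to the unknown quality of one source for convex losses. Weights have also been derived from gradient similarity~\cite{philippenko,doge} and from kernel mean embeddings~\cite{fermanian}, and subset selection guided by a small target sample is studied in~\cite{driss,inane}. We know of no earlier bound with selection cost $\sqrt{\log M}/n$. The classical $\log M/n$ lower bound for aggregation in regression~\cite{tsybakov} does not apply, because our $\sigma^2$ is the total variance of the gradient vector.

Our tools come from adaptive data analysis, where noise makes a sample reusable~\cite{dwork,bassily}. The algorithm is a relative of private multiplicative weights~\cite{hardt}, in particular of the version supported on public data~\cite{pmwpub}. Its regret analysis uses the standard exponential weights potential~\cite{cbl}. Robust aggregation of blocks for adaptive queries is due to Feldman and Steinke~\cite{feldman}, the sensitivity of the trimmed mean was used by Bun and Steinke~\cite{bun}, and our stopping rule resembles a privacy filter~\cite{zrnic}. Zhou et al.~\cite{zhou} apply adaptive data analysis to nonconvex gradient methods and obtain bounds that depend on the dimension. Our lower bound adapts the probabilistic zero-chains of Arjevani et al.~\cite{arjevani}, used under the PL condition in~\cite{masiha}, to a finite family known to the learner.

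\section{Main Results}
\subsection{Theoretical Understanding}
{\bf Preliminary.} The target risk is $F(\theta)=\E_\zeta f(\theta;\zeta)$ for $\theta\in\R^d$, and $\theta_*$ is a minimizer. We observe independent examples $\zeta_1,\dots,\zeta_n$. The pre-training data are described by nonnegative losses $h_1,\dots,h_M$, which we call \emph{units}. A unit can be the loss of one example, the risk of one class, or the risk of a whole candidate selection. For $w$ in the probability simplex $\mathcal W\subset\R^M$, write $H_w=\sum_jw_jh_j$.

A \emph{selection} is a distribution $\rho\in\mathcal W$. As in~\cite{liu}, its quality is the mean squared distance between the target gradient and a mini-batch gradient. For a batch of $k$ units drawn independently from $\rho$, this is
\begin{align}\label{eq:delta}
\delta_\rho^2(\theta):=\|\nabla F(\theta)-\nabla H_\rho(\theta)\|^2+\frac1k\sum_j\rho_j\|\nabla h_j(\theta)-\nabla H_\rho(\theta)\|^2 .
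\end{align}
Put $\delta_\rho^2=\sup_\theta\delta_\rho^2(\theta)$. Liu et al.\ take the maximum over their own iterates, and our formal theorem needs \eqref{eq:delta} only at our own output. We use the supremum when comparing different algorithms. Finally, fix a reference distribution $\pi\in\mathcal W$, such as the uniform one. Formal statements and all proofs are in Appendix~\ref{app}.

\medskip\noindent
{\bf Value of the Pre-trained Model.} We first record the baseline. It is known in substance~\cite{karimi}: decreasing step sizes remove the logarithm in \eqref{eq:old}.
\begin{lemma}[Informal]\label{lem:informal}
For a smooth PL risk and $n\ge2\kappa\log(\Delta^2/\sigma^2)$, fine-tuning on target data alone has expected excess risk $O(\kappa\sigma^2/(\mu n))$.
\end{lemma}

\noindent
{\bf Value of Selecting Pre-training Data.} Our main result replaces the given selection in \eqref{eq:old} by the best one.
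\begin{thm}[Informal]\label{thm:informal}
Let $D\ge1$ and $kD\le n^2$. The output $\widehat\theta$ of Algorithm~\ref{alg} satisfies
\begin{align}\label{eq:new}
\E[F(\widehat\theta)-F(\theta_*)]\le\frac{\delta_*^2}{\mu}+O\Big(\frac{\sigma^2\sqrt{kD}}{\mu n}\Big),
\qquad \delta_*^2:=\inf_{\rho:\ \KL(\rho\|\pi)\le D}\delta_\rho^2 .
\end{align}
\end{thm}
The algorithm knows $\sigma$, but no gap and neither $L$ nor $\mu$. If $\pi$ is the selection used in \eqref{eq:old}, then $\delta_*\le\delta$, and $\delta_*$ can vanish while $\delta$ is arbitrarily large. The theorem can also be combined with the two earlier options. One validation step among three models gives the order
\begin{align}\label{eq:combined}
\frac1\mu\min\Big\{\delta^2+\frac{\sigma^2}{n},\ \ \frac{\kappa\sigma^2}{n},\ \ \delta_*^2+\frac{\sigma^2\sqrt{kD}}{n}\Big\}
\end{align}
in the regime of Lemma~\ref{lem:informal} (Corollary~\ref{cor:combined}). The first two terms recover \eqref{eq:known} without knowledge of $\delta$, up to the additive $\sigma^2/(\mu n)$. The third term is new.

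\subsection{The Proposed Data Selection Strategy}
The method calls a training routine $\mathcal T$ that uses pre-training data only. For every $w\in\mathcal W$, it returns a model with
\begin{align}\label{eq:trainer}
\|\nabla H_w(\mathcal T(w))\|\le\epsilon:=\sigma/\sqrt n,\qquad \max_j\|\nabla h_j(\mathcal T(w))\|\le B .
\end{align}
Such a routine exists for some finite $B>0$. For smooth units, gradient descent from the pre-trained model provides one (Lemma~\ref{lem:trainer}). The value of $B$ affects only the number of rounds. The target data enter through a gradient estimate $\widehat g$ and its spread $R$, both defined in Section~\ref{sec:grad}.

\begin{algorithm}[ht]
\caption{Data selection with reused target gradients}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\pi\in\mathcal W$, an integer $k\ge1$, and a multiple $q$ of $8$ with $64\le q\le n$
\STATE Set $s^2=\sigma^2/\lfloor n/q\rfloor$, $T=\lceil(qB/(4s))^2\rceil$, $\tau=32s\sqrt T/q$ and $w_1=\pi$.
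\FOR{$t=1,\dots,T$}
\STATE Train $\theta_t=\mathcal T(w_t)$ and put $v_{t,j}=\nabla h_j(\theta_t)$.
\STATE Put $Y_t=\widehat g(\theta_t)+\tau N_t$, with a fresh $N_t\sim\mathcal N(0,I_d)$.
\STATE Set $w_{t+1,j}\propto w_{t,j}e^{\ell_{t,j}}$, where $\ell_{t,j}=\frac{1}{k\tau^2}\big(\langle v_{t,j},Y_t\rangle-\frac1{2k}\|v_{t,j}\|^2\big)$.
\ENDFOR
\STATE Let $\nu$ be the first $t$ with $\sum_{l\le t}R(\theta_l)^2>Ts^2$, or $\nu=T$ if there is none.
\RETURN $\widehat\theta$, drawn uniformly from $\theta_1,\dots,\theta_\nu$
\end{algorithmic}
\end{algorithm}

The rounds after $\nu$ need not be executed, but defining them simplifies the analysis. The idea is as follows. At $\theta_t$ the weighted pre-training gradient nearly vanishes. If the target gradient is still large, units that agree with it gain weight. The total progress toward a selection $\rho$ is limited by $\KL(\rho\|\pi)$, so the target gradient cannot be large on average. Corollary~\ref{cor:select} treats three choices of units.

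\paragraph{Class-based Selection} Let each unit be a candidate selection and take $k=1$. The cost is $O(\sigma^2\sqrt{\log M}/(\mu n))$. For all choices of $S$ out of $K$ classes, it is $O(\sigma^2\sqrt{S\log(eK/S)}/(\mu n))$.

\paragraph{Mixture-based Selection} Let the units form a grid of mixtures of $K$ classes. We compete with every mixture whose gradient variance is at most $\sigma^2$, at cost $O(\sigma^2\sqrt{K\log n}/(\mu n))$.

\paragraph{Example-based Selection} Let each unit be one pre-training example. We compete with every subset of relative size at least $p$ and gradient variance at most $\sigma^2$, at cost $O(\sigma^2\log^{1/3}(e/p)/(\mu n^{2/3}))$. This cost does not grow with the number of pre-training examples. The algorithm stores one weight per example, whereas the previous two choices can have exponentially many units.

\subsection{Gradient Computation}\label{sec:grad}
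With only a variance bound, one target example can have a huge gradient at an adaptively chosen model. We therefore use a robust average. Form $q$ disjoint blocks of $\lfloor n/q\rfloor$ target examples, and let $g^i(\theta)$ be the mean gradient of block $i$. In each coordinate $c$, sort the block values as $g_c^{(1)}\le\dots\le g_c^{(q)}$ and set
\begin{align}\label{eq:trim}
\widehat g_c(\theta)=\frac4q\sum_{i=3q/8+1}^{5q/8}g_c^{(i)}(\theta),\qquad
R(\theta)^2=\sum_{c=1}^d\big(g_c^{(3q/4+1)}(\theta)-g_c^{(q/4)}(\theta)\big)^2 .
\end{align}
Each block has variance at most $s^2\le2q\sigma^2/n$, and it can move $\widehat g$ by only $O(R/q)$. Noise of level $\tau$ thus hides any constant number of blocks up to round $\nu$. The noise slows the weight updates and contributes an error of order $kD\tau^2/T$. The total error has order $(\sigma^2/n)(q+kD/q)$, and $q\approx\sqrt{kD}$ gives \eqref{eq:new}.

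\section{Comparison of Data Selection Strategies}
We now compare the bound with what other strategies can achieve. A \emph{one-pass method} knows all pre-training losses exactly and has unlimited computation. For $i=1,\dots,n$, it chooses a point using its past observations and internal randomness, and observes the value and gradient of $f(\cdot\,;\zeta_i)$ there. It then outputs any model. This covers the procedures analyzed in~\cite{liu,chayti,even}, with arbitrary step sizes, batches and mixing weights, even if the selection is revised after every observation.

\begin{thm}[Informal]\label{thm:lower:informal}
(1) For $4\le S\le n$, there is a smooth PL problem with $K=16S^7$ classes whose target risk is exactly the average of $S$ class losses, and on which every one-pass method has worst-case expected excess risk $\Omega(\sigma^2S/(\mu n))$. Algorithm~\ref{alg} achieves $O(\sigma^2\sqrt{S\log S}/(\mu n))$.

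(2) Choosing among $M$ trained models by validation loss can have expected excess risk $\Omega(\sigma^2\log M/(\mu n))$, even if one candidate has gap zero.
\end{thm}
In part (1) there are $M=\binom KS$ candidates. One-pass methods thus pay at least a factor of order $\log M/\log\log M$ where we pay $\sqrt{\log M}$. For $S=n$, their risk does not decrease with $n$, while ours decreases as $\sqrt{\log n/n}$. Algorithm~\ref{alg} also sees the target examples only through gradients, so the separation comes from reusing them.

\section{Conclusion}
We have strengthened the excess risk bound for reusing pre-training data so that it competes with the best unknown selection. The cost is the square root of the usual validation factor, and no one-pass method can match it. The gain comes from the freedom to reweight: for a single indivisible source, we do not improve the order of \eqref{eq:known}. We have not proved that $\sqrt{\log M}$ is optimal among methods that reuse the target sample. Our constants are not optimized, and an empirical study remains to be done.

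\appendix
\section{Detailed Generalization Analysis}\label{app}
Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences, and $\|X\|_{L_p}=(\E|X|^p)^{1/p}$. The main theorem uses three assumptions.

\begin{ass}[Bounded variance]\label{ass:var}
$F$ and $f(\cdot\,;\zeta)$ are differentiable, and $\nabla f$ is jointly measurable. For some $\sigma>0$ and each fixed $\theta$, we have $\E\nabla f(\theta;\zeta)=\nabla F(\theta)$ and $\E\|\nabla f(\theta;\zeta)-\nabla F(\theta)\|^2\le\sigma^2$.
\end{ass}
\begin{ass}[Pre-training losses]\label{ass:units}
The units $h_1,\dots,h_M$ are differentiable and nonnegative. They, $\pi$ and $\mathcal T$ are fixed independently of the target sample.
\end{ass}
\begin{ass}[PL condition]\label{ass:pl}
For some $\mu>0$ and all $\theta$, $2\mu(F(\theta)-F(\theta_*))\le\|\nabla F(\theta)\|^2$.
\end{ass}
Assumptions~\ref{ass:var} and~\ref{ass:pl} are taken from~\cite{liu}. Nonnegativity is not stated there, but holds for the cross-entropy losses used there. The next assumption is needed only for the baseline. Its second part is the guarantee that~\cite{liu} establishes for the pre-trained model $\theta_p$.
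\begin{ass}[Baseline]\label{ass:smooth}
$\nabla F$ is $L$-Lipschitz with $L\ge\mu$. The model $\theta_p$ is independent of the target sample, and $\E[F(\theta_p)-F(\theta_*)]\le\Delta^2/\mu$.
\end{ass}

\begin{lemma}[Formal Version of Lemma~\ref{lem:informal}]\label{lem:sgd}
Let Assumptions~\ref{ass:var}, \ref{ass:pl} and \ref{ass:smooth} hold, and let $4$ divide $n$. SGD from $\theta_p$ on $3n/4$ target examples can return $\theta_f$ with
\[
2\mu\,\E[F(\theta_f)-F(\theta_*)]\le\E\|\nabla F(\theta_f)\|^2\le\frac{C\kappa}{n}\big(\sigma^2+\Delta^2e^{-n/(2\kappa)}\big).
\]
\end{lemma}

\begin{thm}[Formal Version of Theorem~\ref{thm:informal}]\label{thm:main}
Under Assumptions~\ref{ass:var} and~\ref{ass:units}, Algorithm~\ref{alg} satisfies, for every $\rho\in\mathcal W$,
\begin{align}\label{eq:main}
\E\|\nabla F(\widehat\theta)\|^2\le2\,\E\,\delta_\rho^2(\widehat\theta)+\frac{C\sigma^2}{n}\Big(q+\frac{k(1+\KL(\rho\|\pi))}{q}\Big).
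\end{align}
Suppose also that Assumption~\ref{ass:pl} holds, $n\ge64$, $D\ge1$ and $kD\le n^2$. Then the choice $q=\max\{64,8\lfloor\sqrt{kD}/8\rfloor\}$ gives, with $\delta_*$ as in \eqref{eq:new},
\begin{align}\label{eq:main2}
\E[F(\widehat\theta)-F(\theta_*)]\le\frac{\E\|\nabla F(\widehat\theta)\|^2}{2\mu}\le\frac{\delta_*^2}{\mu}+\frac{C\sigma^2\sqrt{kD}}{\mu n}.
\end{align}
\end{thm}

Write $\gap(H)=\sup_\theta\|\nabla F(\theta)-\nabla H(\theta)\|$. We say that a mixture $H=\sum_i\lambda_iG_i$ \emph{has variance at most $\sigma^2$} if $\sum_i\lambda_i\|\nabla G_i(\theta)-\nabla H(\theta)\|^2\le\sigma^2$ for all $\theta$.

\begin{cor}[Three Selection Strategies]\label{cor:select}
Let Assumptions~\ref{ass:var}--\ref{ass:pl} hold and $n\ge64$. In each case below, one run of Algorithm~\ref{alg} satisfies
\[
\E[F(\widehat\theta)-F(\theta_*)]\le\big(\gap(H)^2+C\sigma^2\Psi\big)/\mu
\]
for all the listed comparators $H$.
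\begin{enumerate}
\item[(1)] $H$ is one of $M\ge3$ candidate losses, $\log M\le n^2$, and $\Psi=\sqrt{\log M}/n$.
\item[(2)] $H$ is a mixture of $K$ class losses with variance at most $\sigma^2$, $K\log(n+1)\le n^2$, and $\Psi=\sqrt{K\log(n+1)}/n$.
\item[(3)] $H$ is the average loss of a subset containing at least a fraction $p$ of the pre-training examples and has variance at most $\sigma^2$, $\log(e/p)\le n^2$, and $\Psi=(\log(e/p)/n^2)^{1/3}$.
\end{enumerate}
\end{cor}

\begin{cor}[Combination with Standard Fine-Tuning]\label{cor:combined}
Let Assumptions~\ref{ass:var}--\ref{ass:smooth} hold, let $n\ge128$ be a multiple of $4$, and let $D\ge1$ and $kD\le n^2/4$. Fix a selection $w_0$ and write $\delta=\delta_{w_0}$. There is an estimator $\widetilde\theta$, which knows neither $\delta$ nor $\delta_*$, such that
\[
\E[F(\widetilde\theta)-F(\theta_*)]\le\frac C\mu\min\Big\{\delta^2+\frac{\sigma^2}{n},\ \frac\kappa n\big(\sigma^2+\Delta^2e^{-n/(2\kappa)}\big),\ \delta_*^2+\frac{\sigma^2\sqrt{kD}}n\Big\}.
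\]
\end{cor}
The step size condition for \eqref{eq:old} in~\cite{liu} is equivalent to $\Delta^2e^{-n/(2\kappa)}\le2\alpha\kappa\sigma^2/n$. If it holds and $n\ge2\kappa$, the corollary gives \eqref{eq:combined}.

\begin{thm}[Formal Version of Theorem~\ref{thm:lower:informal}]\label{thm:lower}
Fix $\mu,\sigma>0$.

(1) Let $S\ge4$, $n\ge\max\{64,S\}$ and $K=16S^7$. There are $K$ nonnegative smooth class losses and a finite family of target problems with the following properties. Each target satisfies Assumptions~\ref{ass:var} and~\ref{ass:pl}, and its risk is $CS\mu$-smooth and equals the average of $S$ class losses. Every one-pass method has expected excess risk at least $c\sigma^2S/(\mu n)$ on some target in the family. Algorithm~\ref{alg}, with all averages of $S$ classes as units, has expected excess risk at most $C\sigma^2\sqrt{S\log S}/(\mu n)$ on every target in the family.

(2) Let $M\ge2$ and $n\ge1$. There are quadratic units $h_1,\dots,h_M$ and a target with $F=h_1$, satisfying Assumptions~\ref{ass:var}--\ref{ass:pl}, for which the following holds. Among the minimizers of the units, the one with least empirical target loss has expected excess risk at least $c\sigma^2\log M/(\mu n)$.
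\end{thm}

\subsection{Proofs}
\subsubsection{Proof of Lemma~\ref{lem:sgd}}
\begin{proof}
Let $a_t$ and $b_t$ be the expected excess risk and the expected squared gradient norm of the SGD iterate $t$. For $\eta_t\le1/L$, smoothness and the PL condition give
\[
a_{t+1}\le a_t-\tfrac12\eta_tb_t+\tfrac12L\eta_t^2\sigma^2,\qquad b_t\ge2\mu a_t .
\]
First take $n/2$ steps of size $1/L$, and give the resulting iterate the index $t_0=\lceil4\kappa\rceil$. Then $\mu a_{t_0}\le\Delta^2e^{-n/(2\kappa)}+\sigma^2/2$. Next take $n'=n/4$ steps with $\eta_t=4/(\mu t)$. Apply the PL condition to half of the descent term and multiply by $\mu t(t-1)$ to obtain
\[
(t-1)b_t\le\mu(t-1)(t-2)a_t-\mu t(t-1)a_{t+1}+8\kappa\sigma^2 .
\]
Summing over $t_0\le t<t_0+n'$ gives $\sum(t-1)b_t\le\mu t_0^2a_{t_0}+8\kappa\sigma^2n'$, while $\sum(t-1)\ge n'(t_0+n')/2$. Return iterate $t$ with probability proportional to $t-1$. Its expected squared gradient norm is at most $(2\mu t_0a_{t_0}+16\kappa\sigma^2)/n'$, and $t_0\le5\kappa$.
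\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}
We first construct the training routine. We then control the reused gradients, and finally analyze the weights.

\begin{lemma}\label{lem:trainer}
Under Assumption~\ref{ass:units}, a measurable map $\mathcal T$ satisfying \eqref{eq:trainer} exists for some finite $B$. Suppose also that the units are $L_h$-smooth, and let $\Gamma\ge\epsilon$ satisfy $\Gamma^2\ge2L_h\max_jh_j(\theta_p)$ for a fixed starting point $\theta_p$. Then at most $16\Gamma^2/\epsilon^2$ gradient descent steps compute such a map, with $B=4\Gamma^2\sqrt M/\epsilon$.
\end{lemma}
\begin{proof}
For each $w$, the function $H_w(\theta)+\frac\epsilon2\sqrt{1+\|\theta\|^2}$ is coercive, and $\|\nabla H_w\|\le\epsilon/2$ at its minimizer. Hence the relatively open sets $\{w:\|\nabla H_w(\theta)\|<\epsilon\}$, indexed by $\theta$, cover the compact set $\mathcal W$. Take a finite subcover, and map $w$ to the index $\theta$ of the first set containing it. This map has finite range, so $B$ is finite.

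For the second claim, put $\gamma=\epsilon^2/(16\Gamma^2)$ and $w'_j=(1-\gamma)w_j+\gamma/M$. Run gradient descent on $H_{w'}$ from $\theta_p$ with step $1/L_h$ until $\|\nabla H_{w'}\|\le\epsilon/4$. The initial value is at most $\Gamma^2/(2L_h)$ and each step decreases it by at least $\epsilon^2/(32L_h)$, which bounds the number of steps. Nonnegative smooth functions satisfy $\|\nabla h_j\|^2\le2L_hh_j$. At the final point, therefore,
\[
\frac\gamma M\sum_j\|\nabla h_j\|^2\le2L_hH_{w'}\le\Gamma^2 .
\]
This gives the stated $B$. It also gives $(1-\gamma)\|\nabla H_w\|\le\epsilon/4+\sqrt\gamma\,\Gamma=\epsilon/2$, and $\gamma\le1/16$.
\end{proof}
In the smooth case, Algorithm~\ref{alg} thus uses a number of gradient evaluations polynomial in $n$, $M$ and $\Gamma/\sigma$.

Let $e^i(\theta)=g^i(\theta)-\nabla F(\theta)$, and let $r(\theta)$ be the $(q/8)$-th largest of the norms $\|e^i(\theta)\|$. For fixed $\theta$, these errors are independent and $\E\|e^i(\theta)\|^2\le s^2$.

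\begin{lemma}\label{lem:trim}
The following hold for every sample and every $\theta$.

(1) If $\widehat g'$ is computed by \eqref{eq:trim} after eight block gradients are replaced by arbitrary vectors, then $\|\widehat g-\widehat g'\|\le32R/q$, where $R$ is the spread before replacement.

(2) $\|\widehat g-\nabla F\|\le3r$ and $R\le6r$.
\end{lemma}
\begin{proof}
(1) Fix a coordinate $c$, and put $a=3q/8+1$, $b=5q/8$ and $R_c=g_c^{(3q/4+1)}-g_c^{(q/4)}$. For $a\le i\le b$, the new $i$-th order statistic lies between $g_c^{(i-8)}$ and $g_c^{(i+8)}$. Since $q\ge64$, these ranks lie between $q/4$ and $3q/4+1$. Hence
\[
\widehat g'_c-\widehat g_c\le\frac4q\sum_{i=a}^b\big(g_c^{(i+8)}-g_c^{(i)}\big)=\frac4q\sum_{l=1}^8\big(g_c^{(b+l)}-g_c^{(a+l-1)}\big)\le\frac{32R_c}{q}.
\]
The lower bound is symmetric. Square and sum over $c$.

(2) Put $y_c=\max\{\nabla_cF-g_c^{(q/4)},\ g_c^{(3q/4+1)}-\nabla_cF\}\ge0$. Then $|\widehat g_c-\nabla_cF|\le y_c$ and $R_c\le2y_c$. At least $q/4$ blocks have $|e_c^i|\ge y_c$. Discard the $q/8$ blocks with the largest $\|e^i\|$. For every $c$, at least $q/8$ of the remaining blocks have $|e_c^i|\ge y_c$, so
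\[
\frac q8\sum_cy_c^2\le\sum_{i\text{ remaining}}\|e^i\|^2\le\frac{7q}{8}r^2 .
\]
Thus $\sum_cy_c^2\le9r^2$, which proves both claims.
\end{proof}

Write $r_t=r(\theta_t)$ and $\widehat g_t=\widehat g(\theta_t)$. The next lemma shows that, up to round $\nu$, reuse changes the error by only a constant factor.

\begin{lemma}\label{lem:reuse}
There is an absolute constant $C_1$ such that $\|r_t^2\one\{\nu\ge t\}\|_{L_3}\le C_1s^2$ for all $t\le T$. Moreover, $\|T/\nu\|_{L_2}\le C$.
\end{lemma}
\begin{proof}
Fix $t$ and a set $I$ of eight blocks. Each $\theta_l$ is a function of $Y_1,\dots,Y_{l-1}$ alone. Let $P$ be the joint law of the sample and $Y_1,\dots,Y_{t-1}$. Let $P'$ be their law when the algorithm uses $\widehat g'$, obtained by replacing the gradients of the blocks in $I$ by zero. Under both laws, define $R$ and $e^i$ from the original sample, and put
\[
\mathcal E=\Big\{\sum_{l<t}R(\theta_l)^2\le Ts^2\Big\},\qquad
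\mathcal B_I=\Big\{\min_{i\in I}\|e^i(\theta_t)\|>x\Big\},\qquad x>0 .
\]
Under $P$, the event $\mathcal E$ is $\{\nu\ge t\}$. Under $P'$, the point $\theta_t$ is independent of the blocks in $I$. Conditioning on it and applying Chebyshev's inequality to each block gives $P'(\mathcal B_I)\le(s/x)^{16}$.

Set $a_l=(\widehat g(\theta_l)-\widehat g'(\theta_l))/\tau$ and $N_l'=(Y_l-\widehat g'(\theta_l))/\tau$. Under $P'$ and given the sample, the $N'_l$ are independent standard Gaussian vectors, and $a_l$ is determined by the earlier ones. The likelihood ratio is
\[
\Lambda=\frac{dP}{dP'}=\exp\sum_{l<t}\Big(\langle a_l,N_l'\rangle-\frac12\|a_l\|^2\Big).
\]
On $\mathcal E$, Lemma~\ref{lem:trim}(1) gives $\sum_{l<t}\|a_l\|^2\le(32/(q\tau))^2Ts^2=1$. Therefore
\[
\E_{P'}[\Lambda^2\one_{\mathcal E}]\le e\cdot\E_{P'}\exp\sum_{l<t}\big(2\langle a_l,N_l'\rangle-2\|a_l\|^2\big)=e .
\]
By the Cauchy--Schwarz inequality, $P(\mathcal E\cap\mathcal B_I)\le\sqrt e\,(s/x)^8$.

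If $r_t>x$, then $\mathcal B_I$ holds for at least $\binom{q/8}{8}$ sets $I$. Since $\binom q8/\binom{q/8}8\le\binom{64}8$ for $q\ge64$, counting these sets gives
\[
P(\nu\ge t,\ r_t>x)\le C(s/x)^8 .
\]
Integrating this tail yields $\E[r_t^6\one\{\nu\ge t\}]\le Cs^6$, which is the first claim.

For $t<T$, the event $\nu\le t$ implies $36\sum_{l\le t}r_l^2\one\{\nu\ge l\}>Ts^2$ by Lemma~\ref{lem:trim}(2). The inequalities of Minkowski and Markov give $\Pr(\nu\le t)\le(36C_1t/T)^3$. Hence $\Pr(T/\nu\ge x)\le(36C_1/x)^3$ for $x>1$, which proves the second claim.
\end{proof}

\begin{lemma}\label{lem:regret}
Fix $\rho$ with $\KL(\rho\|\pi)<\infty$. There is a random variable $X\ge0$ with $\|X\|_{L_2}\le Ck(1+\KL(\rho\|\pi))$ such that
\begin{align}\label{eq:path}
\sum_{t\le\nu}\|\nabla F(\theta_t)\|^2\le2\sum_{t\le\nu}\delta_\rho^2(\theta_t)+C\Big(\nu s^2+\sum_{t\le\nu}r_t^2+\tau^2X\Big).
\end{align}
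\end{lemma}
\begin{proof}
Let $\mathcal F_t$ be generated by the whole sample and $N_1,\dots,N_t$. Define
\[
u_t=\sum_j\rho_jv_{t,j},\qquad A_t=\|u_t-\widehat g_t\|^2+\frac1k\sum_j\rho_j\|v_{t,j}-u_t\|^2,\qquad Z_t=\sum_jw_{t,j}e^{\ell_{t,j}} .
\]
Integrating over $N_t$ cancels the quadratic part of $\ell_{t,j}$. By \eqref{eq:trainer}, $\|\sum_jw_{t,j}v_{t,j}\|\le\epsilon\le s$ and $\|v_{t,j}\|\le B$. Hoeffding's lemma then gives
\[
\E[Z_t\mid\mathcal F_{t-1}]=\sum_jw_{t,j}\exp\frac{\langle v_{t,j},\widehat g_t\rangle}{k\tau^2}
\le\exp\Big(\frac{s\|\widehat g_t\|}{k\tau^2}+\frac{B^2\|\widehat g_t\|^2}{2k^2\tau^4}\Big)\le\exp\frac{b_t}{k\tau^2},
\]
where $b_t=\|\widehat g_t\|^2/64+32s^2$. The last step uses $\tau\ge8B$, $k\ge1$ and $sy\le y^2/128+32s^2$. Consequently,
\[
\prod_{l\le t}Z_le^{-b_l/(k\tau^2)}\qquad\text{and}\qquad
\exp\Big(-\sum_{l\le t}\Big[\frac{\langle u_l,N_l\rangle}{64\tau}+\frac{\|u_l\|^2}{2(64\tau)^2}\Big]\Big)
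\]
are positive supermartingales starting at $1$. Let $X_1$ and $X_2$ be the maxima of their logarithms over $0\le t\le T$. Then $X_i\ge0$, and $\Pr(X_i>x)\le e^{-x}$ by Ville's maximal inequality. So $X=k\KL(\rho\|\pi)+kX_1+64X_2$ has the required norm.

From now on, all sums over $t$ run from $1$ to $\nu$. Telescoping the weight updates and applying Jensen's inequality,
\[
\sum_t\sum_j\rho_j\ell_{t,j}-\KL(\rho\|\pi)\le\log\sum_j\pi_je^{\sum_t\ell_{t,j}}=\sum_t\log Z_t\le X_1+\frac{1}{k\tau^2}\sum_tb_t .
\]
Since $k\ge1$, completing the square gives
\[
k\tau^2\sum_j\rho_j\ell_{t,j}\ge\frac12\|\widehat g_t\|^2-\frac12A_t+\tau\langle u_t,N_t\rangle .
\]
The definition of $X_2$ and the bound $\|u_t\|^2\le2\|\widehat g_t\|^2+2A_t$ give
\[
-\tau\sum_t\langle u_t,N_t\rangle\le64\tau^2X_2+\frac1{64}\sum_t\big(\|\widehat g_t\|^2+A_t\big).
\]
Combining the last three displays,
\[
\frac{15}{32}\sum_t\|\widehat g_t\|^2\le\frac{33}{64}\sum_tA_t+32\nu s^2+\tau^2X .
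\]
Finally, $\|a+b\|^2\le\frac43\|a\|^2+4\|b\|^2$ and Lemma~\ref{lem:trim}(2) imply
\[
\|\nabla F(\theta_t)\|^2\le\tfrac43\|\widehat g_t\|^2+36r_t^2,\qquad A_t\le\tfrac43\delta_\rho^2(\theta_t)+36r_t^2 .
\]
The resulting coefficient of $\sum_t\delta_\rho^2(\theta_t)$ is $\frac43\cdot\frac{11}{10}\cdot\frac43<2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $\KL(\rho\|\pi)$ is finite. Divide \eqref{eq:path} by $\nu$, take expectations, and use the Cauchy--Schwarz inequality:
\[
\E\|\nabla F(\widehat\theta)\|^2\le2\,\E\,\delta_\rho^2(\widehat\theta)+Cs^2+C\Big\|\frac T\nu\Big\|_{L_2}\Big(\frac1T\sum_{t=1}^T\|r_t^2\one\{\nu\ge t\}\|_{L_2}+\frac{\tau^2}{T}\|X\|_{L_2}\Big).
\]
Lemmas~\ref{lem:reuse} and~\ref{lem:regret}, together with $\tau^2/T=1024s^2/q^2$ and $s^2\le2q\sigma^2/n$, give \eqref{eq:main}. The stated choice of $q$ satisfies $64\le q\le n$ and $\sqrt{kD}/2\le q\le64\sqrt{kD}$. It does not depend on $\rho$, so taking the infimum and applying the PL condition proves \eqref{eq:main2}.
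\end{proof}

\subsubsection{Proofs of Corollaries~\ref{cor:select} and~\ref{cor:combined}}
\begin{proof}[Proof of Corollary~\ref{cor:select}]
Take $\pi$ uniform in each case, so that $\KL(\rho\|\pi)\le\log M$ for all $\rho$, and apply \eqref{eq:main2}.

(1) Use the candidates as units, $k=1$, $D=\log M$, and a point mass $\rho$.

(2) We use Maurey's sampling argument. The units are the mixtures whose weights are multiples of $1/n$, so $M\le(n+1)^K$. Take $k=1$ and $D=K\log(n+1)$. Given the weights $\lambda$ of $H$, let $\rho$ be the law of the empirical frequencies of $n$ independent draws from $\lambda$. Then $H_\rho=H$ and $\delta_\rho^2\le\gap(H)^2+\sigma^2/n$.

(3) Use the examples as units, $D=\log(e/p)$ and $k=\lfloor(n^2/D)^{1/3}\rfloor\ge1$. Then $kD\le n^2$. The uniform distribution $\rho$ on the subset has $\KL(\rho\|\pi)\le D$ and $\delta_\rho^2\le\gap(H)^2+\sigma^2/k$. Both $1/k$ and $\sqrt{kD}/n$ are at most $2(D/n^2)^{1/3}$.
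\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:combined}]
Let $\vartheta_1=\mathcal T(w_0)$, so that $\|\nabla F(\vartheta_1)\|^2\le2\delta^2+C\sigma^2/n$. Let $\vartheta_2$ be the model of Lemma~\ref{lem:sgd}, trained on the first $3n/4$ examples. Let $\vartheta_3$ be the output of Algorithm~\ref{alg} on the first $n/2$ examples. Return the model whose mean gradient on the last $n/4$ examples has the least norm.

The errors $\xi_i$ of these three mean gradients satisfy $\E\|\xi_i\|^2\le4\sigma^2/n$, by independence. Also $\|\nabla F(\widetilde\theta)\|\le\min_i\|\nabla F(\vartheta_i)\|+2\max_i\|\xi_i\|$. Hence
\[
\E\|\nabla F(\widetilde\theta)\|^2\le2\min_i\E\|\nabla F(\vartheta_i)\|^2+96\sigma^2/n .
\]
Apply Lemma~\ref{lem:sgd}, \eqref{eq:main2} and the PL condition. Each term of the claimed minimum is at least $\sigma^2/n$, so the last term is absorbed.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:lower}}
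Fix a smooth nonincreasing $\psi:\R\to[0,1]$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1/2,\infty)$. Put $\chi(y)=\psi(\|y\|)^2$ and $\phi(y)=e^{-\|y\|^2/2}$. In every dimension, their gradients and the operator norms of their Hessians are bounded by absolute constants, and $\|\nabla\chi\|^2\le C\chi$. Let $\mathbf e_j$ denote the standard basis vectors.

\begin{proof}[Proof of part (1)]
We construct the problem at unit scale and rescale at the end.

\emph{Risks and classes.} Let $J=4S^3$ and $x=(x_1,\dots,x_S)\in(\R^J)^S$. For $a\in\{1,\dots,J\}^S$, write $\chi_t=\chi(x_t-\mathbf e_{a_t})$, $\phi_t=\phi(x_t-\mathbf e_{a_t})$ and $\chi_0=1$. Define
\[
Q(x)=\frac12\sum_{t=1}^S(\|x_t\|-1)_+^2,\qquad W=\sum_{t=1}^S\chi_{t-1}\phi_t,\qquad U_a=Q+S-W .
\]
Then $U_a\ge0$, with equality at $x=(\mathbf e_{a_1},\dots,\mathbf e_{a_S})$. The $K=SJ^2$ class losses are
\[
G_{t,i,j}(x)=Q(x)+S\big(1-\chi(x_{t-1}-\mathbf e_i)\,\phi(x_t-\mathbf e_j)\big),
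\]
with the factor $\chi$ read as $1$ for $t=1$. They are nonnegative and smooth, and $U_a=\frac1S\sum_tG_{t,a_{t-1},a_t}$ with $a_0=1$. The function $Q$ is $1$-smooth. The even terms of $W$ involve disjoint blocks of variables, and so do the odd terms. Hence $U_a$ is $C$-smooth.

\emph{The PL condition.} Let $d_t=\|x_t-\mathbf e_{a_t}\|$. Since $\chi$ is radially nonincreasing,
\[
\nabla_{x_t}U_a=\nabla_{x_t}Q+(\chi_{t-1}\phi_t+\beta_t)(x_t-\mathbf e_{a_t})\qquad\text{for some }\beta_t\ge0 .
\]
The first summand is zero if $\|x_t\|\le1$, and a positive multiple of $x_t$ otherwise. The two summands therefore have nonnegative inner product, and
\[
\|\nabla U_a\|^2\ge2Q+\sum_t\chi_{t-1}^2\phi_t^2d_t^2 .
\]
If all $d_t\le1/4$, then all $\chi_t=1$ and $1-\phi_t\le d_t^2/2\le\phi_t^2d_t^2$, so $U_a\le\|\nabla U_a\|^2$. Otherwise, take the first $t$ with $d_t>1/4$, for which $\chi_{t-1}=1$. If $d_t\le3$, then $\phi_t^2d_t^2\ge10^{-3}$. If $d_t>3$, then $2Q\ge1$. In both cases $\|\nabla U_a\|^2\ge10^{-3}$, so $U_a\le Q+S\le(\frac12+1000S)\|\nabla U_a\|^2$. Thus $U_a$ satisfies the PL condition with constant $1/(2001S)$.

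\emph{Sample losses.} Put $\omega_t=\chi_{t-1}\prod_{l=t}^S(1-\chi_l)$ and $V=\sum_{t=1}^S\omega_t\phi_t$. To bound $\nabla V$, consider independent trials $0,\dots,S$ with success probabilities $\chi_0,\dots,\chi_S$. Then $V$ is the expectation of $\phi_{l+1}$, where $l$ is the last success and $\phi_{S+1}=0$. The outcome of trial $l$ matters only if all later trials fail. So, viewing $V$ as a polynomial in the $\chi_l$ and $\phi_l$, we have $|\partial V/\partial\chi_l|\le\Pi_l:=\prod_{l'>l}(1-\chi_{l'})$. Also $\sum_t\omega_t\le1$ and $\sum_l\chi_l\Pi_l\le1$. Therefore
\[
\|\nabla V\|^2\le2\sum_t\omega_t^2\|\nabla\phi_t\|^2+2\sum_l\Pi_l^2\|\nabla\chi_l\|^2\le C+C\sum_l\chi_l\Pi_l\le C .
\]
Each block of $\nabla W$ is bounded, so $\|\nabla(W-V)\|^2\le CS$.

Let $p=S/(16n)$ and $p'=\min\{1,Sp\}$. For independent Bernoulli variables $z,z'$ with means $p,p'$, the sample loss is
\[
f_a(x;z,z')=Q+S-\frac zpV-\frac{z'}{p'}(W-V).
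\]
Its gradient is unbiased for $\nabla U_a$. Its variance is at most $C/p+CS(1-p')/p'\le C_0/p$ for an absolute constant $C_0$.

\emph{Progress of a one-pass method.} Draw $a$ uniformly, and let $m_i=z_1+\dots+z_i$, with $m_0=0$. Consider a modified run in which answer $i$ is computed with the functions $\chi_l$, $l>m_{i-1}$, replaced by zero. If $\chi_l\equiv0$ for all $l>m$, where $m<S$, then
\[
V=\sum_{t\le m}\omega_t\phi_t+\chi_m\phi_{m+1},\qquad W-V=\sum_{t\le m}(\chi_{t-1}-\omega_t)\phi_t .
\]
Condition on all the Bernoulli variables and the method's randomness. By induction, the first $i$ modified answers depend only on the $a_l$ with $l\le m_i$. Regard the output as query $n+1$. Then query $i$ is independent of the $a_l$ with $l>m_{i-1}$.

Call query $i$ \emph{active} if $i=n+1$ or $(z_i,z_i')\ne(0,0)$. Call an active query $x$ a \emph{hit} if $\|x_l-\mathbf e_{a_l}\|<1/2$ for some $l>m_{i-1}$. The $J$ balls of radius $1/2$ around the basis vectors are disjoint, so each active query is a hit with conditional probability at most $S/J$. The expected number of active queries is at most $np+np'+1\le S^2$. The modified run thus has a hit with probability at most $S^3/J=1/4$.

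Without a hit, the true and modified runs coincide. Indeed, an inactive query sees only $Q+S$, and at an active query the removed functions vanish together with their gradients. Moreover, $\Pr(m_n\ge S/4)\le1/4$ by Markov's inequality. So with probability at least $1/2$, we have $m_n<S/4$ and the true output has $\chi_l=0$ for all $l>m_n$. On this event, $U_a\ge S-m_n-1\ge S/2$. For some $a$, the expected value of $U_a$ at the output is therefore at least $S/4$.

\emph{Scaling.} Put $\lambda=2001S\mu$ and $\varepsilon^2=\sigma^2p/C_0$. Replace each risk, class loss and sample loss $\Phi(x)$ by $(\varepsilon^2/\lambda)\Phi(\lambda\theta/\varepsilon)$. The target is now $CS\mu$-smooth, has PL constant $\mu$, and has gradient variance at most $\sigma^2$. The lower bound becomes $\varepsilon^2S/(4\lambda)=c\sigma^2S/(\mu n)$.

For the upper bound, one of the $M=\binom KS$ units equals the target risk, and $\log M\le S\log(16S^7)\le n^2$. Apply Corollary~\ref{cor:select}(1).
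\end{proof}

\begin{proof}[Proof of part (2)]
Work in $\R^M$. Put $\sigma_0=\sigma/\sup_y\|\nabla\chi(y)\|$, $b=(\sigma_0/\mu)\sqrt{\log M/n}$ and $h_j(\theta)=\frac\mu2\|\theta-b\mathbf e_j\|^2$. For $\zeta\sim\mathcal N(0,\sigma_0^2I_M)$ with coordinates $\zeta^j$, let
\[
f(\theta;\zeta)=h_1(\theta)+b\sum_j\zeta^j\,\chi(\theta/b-\mathbf e_j).
\]
The summands have disjoint supports, so the gradient variance is at most $\sigma^2$. Let $\bar\zeta$ be the sample mean. The empirical loss is $b\bar\zeta^1$ at $b\mathbf e_1$, and $\mu b^2+b\bar\zeta^j$ at $b\mathbf e_j$ for $j\ne1$. A wrong model is chosen whenever $\bar\zeta^1\ge0$ and $\min_{j\ne1}\bar\zeta^j<-\mu b$. For a standard normal $N$, this event has probability
\[
\tfrac12\Big(1-\Pr\big(N\le\sqrt{\log M}\big)^{M-1}\Big).
\]
This is positive for every $M\ge2$ and tends to $1/2$, so it is at least an absolute constant. A wrong model has excess risk $\mu b^2=\sigma_0^2\log M/(\mu n)$.
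\end{proof}

\end{document}
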